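# LIMITS OF WEIGHTING AND RELABELLING THE MINORITY CLASS IN LOGISTIC REGRESSION, WITH A SHARP AUC EXPONENT FOR LOG-CONCAVE MAJORITY CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bellotti and Adams [10] studied three remedies for class imbalance in logistic regression: weighting the minority class, penalizing the likelihood, and relabelling the minority class into subclasses. We ask how well the fitted model can rank when the weights and labels are the best possible. The majority class is represented by a log-concave distribution, and the minority observations lie in the interior of its support. Suppose some linear score has AUC at least $1-\delta$. For fixed $K$, we show that the best weighted fit with at most $K$ subclasses has worst-case ranking error $1-\mathrm{AUC}=\delta^{K/(K+1)+o(1)}$ as $\delta\to0$. The upper bound is independent of the dimension. The lower bound needs three features, and holds simultaneously for every imbalance ratio, minority weighting and relabelling. For $K=1$ it also covers every ridge or lasso penalty. Thus no fixed number of subclasses guarantees an error within a constant factor of the best linear score.

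## 1. Introduction

In credit scoring and fraud detection, the class of interest is often a tiny fraction of the data. A logistic regression fitted to such data is used to rank cases, and the ranking is usually judged by the area under the ROC curve (AUC). Owen [12] showed that, under overlap and tail conditions, the fitted slope comes to depend on the minority class only through its mean vector as the majority class grows.

Li, Bellotti and Adams [10] examined possible remedies. In the same limit, fixed weights merely replace the mean by a weighted mean, and a fixed ridge or lasso penalty drives the slope to zero. They therefore proposed splitting the minority class into subclasses, fitting a multinomial logistic regression, and adding the fitted subclass probabilities. They left open how the subclasses should be chosen and when they help.

These limit theorems do not say how good a weighted or relabelled fit can be. A weighted mean can be moved throughout the convex hull of the minority class, and each subclass supplies another such mean. One might expect this freedom to be enough to match the best linear score, which the model already contains. We show that it is not, and we find the exponent of the shortfall.

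As in [10, 12], the majority class enters through its distribution. We assume that it has a log-concave density, with the minority observations in the interior of its support. Suppose that some linear score has $1-\mathrm{AUC}\le\delta$.

- There are minority weights and a relabelling into at most $K$ subclasses whose fit has $1-\mathrm{AUC}\le6K^2\delta^{K/(K+1)}$ once the imbalance is high enough (Theorem 1).
- The exponent cannot be increased. One example in $\mathbb R^3$ defeats every minority weighting and every relabelling into at most $K$ subclasses, at every imbalance ratio. Adding synthetic points by interpolation does not help (Theorem 2).
- Without relabelling, the exponent remains $1/2$ even if a ridge or lasso penalty of any strength is allowed (Theorem 3).

The lower bounds are the main contribution. They apply to every rule for choosing weights or clusters, including rules that look at the resulting AUC.

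Section 2 describes the model and earlier work. Section 3 proves the upper bound, Section 4 constructs the example, and Section 5 concludes.

## 2. Logistic regression, relabelling and ranking error

This section fixes notation, reviews related guarantees, and records the version of Owen's limit that we need.

### 2.1. Weighted logistic regression with relabelling

Let $x_1,\dots,x_n\in\mathbb R^p$ be the minority observations. The majority class has size $N>0$ and distribution $F_0$. Throughout, $F_0$ has a log-concave density. A model with $K$ minority subclasses has score and subclass probabilities

$$s(x)=\sum_{k=1}^K e^{\alpha_k+\beta_k^Tx},\qquad \pi_k(x)=\frac{e^{\alpha_k+\beta_k^Tx}}{1+s(x)}.$$

The fitted probability of the minority class is $s/(1+s)$, so cases are ranked by $s$.

Let $\omega_{ik}\ge0$ be the weight of observation $i$ in subclass $k$, and assume $W_k=\sum_i\omega_{ik}>0$. The log-likelihood is the concave function

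$$l(\alpha,\beta)=\sum_{i=1}^n\sum_{k=1}^K\omega_{ik}\log\pi_k(x_i)-N\int\log(1+s(x))\,dF_0(x).\tag{1}$$

In a *relabelling*, each observation has positive weight in exactly one subclass. The case $K=1$ is weighted logistic regression. Our upper bound uses relabellings with weights greater than one, as required in [10]. Our lower bound allows any array $(\omega_{ik})$, so it includes soft labels and the deletion of minority observations. A common weight on the majority class only changes $N$.

For a score $s$, define

$$q_s(x)=F_0\{X:s(X)\ge s(x)\},\qquad R(s)=\frac1n\sum_{i=1}^nq_s(x_i).$$

We call $R(s)$ the *ranking error*. For the nonconstant scores considered here, ties have probability zero and $R(s)=1-\mathrm{AUC}$. Multiplying $s$ by a positive constant does not change $R$. By Fatou's lemma, $q_s(x)$ and $R(s)$ are upper semicontinuous in the coefficients of $s$.

### 2.2. Earlier guarantees for logistic regression

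Li, Adams and Bellotti [9] developed relabelling into an expectation–maximization procedure. Glasserman and Li [7] extended Owen's limit to other losses, and observed that the choice of loss trades performance at one end of the ROC curve against the other. Ma, Lyu and Zhang [11] study when synthetic augmentation improves the AUC and related measures.

The closest worst-case results concern misclassification by a single unweighted fit. Ben-David et al. [2] showed that convex surrogate losses can fail badly on general distributions. Under regularity conditions on the pooled feature distribution, Frei, Cao and Gu [5] bounded the error of logistic regression by the square root of the best linear error, up to constant and logarithmic factors. Ji et al. [8] gave a matching lower bound.

An example against one fit leaves open the possibility that other weights repair it. Here the example is fixed first, and the weights, labels and imbalance ratio are chosen afterwards. Our regularity assumption is on the majority class alone. We are not aware of an earlier lower bound of this kind, or of an earlier determination of the exponent as a function of $K$.

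### 2.3. Owen's limit for a log-concave majority class

Let $\Lambda(\beta)=\log\int e^{\beta^Tx}\,dF_0(x)$. An integrable log-concave density decays at least exponentially, so the set where $\Lambda$ is finite is open. It follows that $\nabla\Lambda$ is a diffeomorphism from this set onto the interior of the support of $F_0$ [1, Chapter 9]. We write $\beta(m)$ for its inverse, which is the gradient of the Legendre transform $\Lambda^*$.

The next lemma is the limit of [10, 12], applied to each subclass. We include a proof because a log-concave distribution need not satisfy Owen's tail condition.

**Lemma 1.** *Fix the weights, and suppose that each $m_k=\sum_i\omega_{ik}x_i/W_k$ lies in the interior of the support of $F_0$. Then (1) has a maximizer for all large $N$, and as $N\to\infty$ the maximizers satisfy*

$$\hat\beta_k\to\beta(m_k),\qquad Ne^{\hat\alpha_k}\to W_ke^{-\Lambda(\beta(m_k))}.$$

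*Proof.* Put $\alpha_k=\alpha_k'-\log N$ and add $\sum_kW_k\log N$ to (1). Since $N\log(1+t/N)$ increases to $t$, the resulting concave functions converge pointwise to

$$\sum_k\left[W_k(\alpha_k'+\beta_k^Tm_k)-e^{\alpha_k'+\Lambda(\beta_k)}\right].$$

This function is finite on an open convex set, and its unique maximizer is the stated limit. The convergence is uniform on compact subsets of that set [15, Theorem 10.8]. Fix a small sphere about the limit point. For large $N$, the value at its centre exceeds every value on the sphere. By concavity, a maximizer exists and all maximizers lie inside the sphere. ∎

## 3. Highly imbalanced logistic regression with well-chosen weights and labels

We first show that, at the point $m$, the direction $\beta(m)$ is within a factor $e$ of every other direction. We then group the minority observations by how well a given linear score ranks them, and spend one subclass on each group.

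The first step combines the probability integral transform with log-concavity of tails. Brazitikos and Chasapis [3] used these ingredients to compare $\Lambda^*$ with half-space depth, and further comparisons appear in [6, 13]. We need a version that compares two half-spaces directly.

**Lemma 2.** *Let $m$ lie in the interior of the support of $F_0$, and let $u\ne0$. Then, for every real $t_0$,*

$$F_0\{\beta(m)^T(X-m)\ge t_0\}\le e^{1-t_0}\,F_0\{u^T(X-m)\ge0\}.$$

*Proof.* Let $X\sim F_0$, $T=\beta(m)^T(X-m)$ and $V=u^T(X-m)$. The survival functions $S(t)=\Pr(T\ge t)$ and $S_V(t)=\Pr(V\ge t)$ are log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [14]. Put $Z=Ee^T$. The definition of $\beta(m)$ gives $E[e^TT]=E[e^TV]=0$.

The variable $U=S_V(V)$ is uniform on $(0,1)$. Jensen's inequality under the tilted distribution $e^T\,dF_0/Z$ gives

$$Z\log S_V(0)\ge E[e^T\log U].\tag{2}$$

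If $\beta(m)=0$, this says $S_V(0)\ge1/e$, which proves the claim. Otherwise $T$ has a density $f$, and we may assume $S(t_0)>0$.

The integral of $\log U$ over an event of probability $q$ is at least $\int_0^q\log y\,dy=q\log q-q$. Writing $e^T=\int_{-\infty}^Te^t\,dt$, we obtain

$$E[e^T\log U]\ge\int e^t\,[S(t)\log S(t)-S(t)]\,dt.\tag{3}$$

Concavity of $\log S$ gives, for almost every $t$,

$$S(t)\log S(t)\ge S(t)\log S(t_0)+f(t)(t_0-t).$$

Now $\int e^tS(t)\,dt=Z$ and $\int e^tf(t)(t_0-t)\,dt=Zt_0$. Hence (2) and (3) yield $\log S_V(0)\ge\log S(t_0)+t_0-1$. ∎

**Theorem 1.** *Let $F_0$ have a log-concave density on $\mathbb R^p$, and let $x_1,\dots,x_n$ lie in the interior of its support. Suppose that a linear score $u^Tx$ has ranking error at most $\delta\in(0,1)$. For every $K\ge1$, there is a relabelling into at most $K$ subclasses, with weights greater than one, such that for all large $N$ the maximizer of (1) satisfies*

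$$R(\hat s)\le6K^2\delta^{K/(K+1)}.$$

*Proof.* Put $\rho=\delta^{-1/(K+1)}$ and $\tau_k=\delta\rho^k$ for $1\le k\le K$, so that $\tau_K=1/\rho$. Let $q_i=F_0\{u^TX\ge u^Tx_i\}$. Place $i$ in the group $G_k$ if $k$ is the least index with $q_i\le\tau_k$. Then

$$\tau_k\le\rho(\delta+q_i)\ \text{ for } i\in G_k,\qquad 1<\rho q_i\ \text{ for ungrouped } i.\tag{4}$$

The $q_i$ have mean at most $\delta$, so $G_1$ is nonempty. We discard empty groups.

Let $m_k$ minimize $\Lambda^*$ over the convex hull of $\{x_i:i\in G_k\}$, and put $\beta_k=\beta(m_k)$. First-order optimality gives $\beta_k^T(x_i-m_k)\ge0$ for $i\in G_k$. Also $u^Tm_k\ge\min_{i\in G_k}u^Tx_i$, so $F_0\{u^TX\ge u^Tm_k\}\le\tau_k$. Consider

$$s^*(x)=\sum_k\tau_k^{-1}e^{\beta_k^T(x-m_k)}.$$

By Lemma 2, each term is at least $t>0$ with $F_0$-probability at most $e/t$. A union bound gives $F_0\{s^*\ge t\}\le eK^2/t$. For $i\in G_k$ we have $s^*(x_i)\ge1/\tau_k$, and so $q_{s^*}(x_i)\le eK^2\tau_k$. By (4), every observation satisfies $q_{s^*}(x_i)\le eK^2\rho(\delta+q_i)$. Therefore

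$$R(s^*)\le2eK^2\rho\delta<6K^2\delta^{K/(K+1)}.\tag{5}$$

Give $G_k$ nonnegative weights with weighted mean $m_k$ and total $W_k=\tau_k^{-1}e^{\Lambda(\beta_k)-\beta_k^Tm_k}$. Put the ungrouped observations in the first subclass with weight zero. By Lemma 1, the limit of $N\hat s$ is $s^*$.

The limiting coefficients are continuous in the weights, and $R$ is upper semicontinuous. We may therefore add a small positive amount to the weight of each observation in its own subclass, keeping the limiting error below the right side of (5). We then multiply all weights by a constant so that they exceed one, which only rescales the limiting score. Lemma 1 and upper semicontinuity give the bound for all large $N$. ∎

The weights in this proof depend on $u$, so the theorem is an existence statement. Taking $K=\lceil\log(1/\delta)\rceil$ gives an error of order at most $\delta\log^2(1/\delta)$ as $\delta\to0$. If only one cut-off matters, no relabelling is needed.

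**Corollary 1.** *Let $F_0$ and $x_1,\dots,x_n$ be as in Theorem 1. Let $H$ be a closed half-space containing some $x_i$, and let $\epsilon>0$. There are weights greater than one such that, for $K=1$ and all large $N$, a cut-off on the fitted score flags every $x_i\in H$ with false positive rate at most $eF_0(H)+\epsilon$.*

*Proof.* Use the single group $\{i:x_i\in H\}$ in the preceding proof. Then $m_1\in H$, and Lemma 2 with $t_0=0$ gives $q_{s^*}(x_i)\le eF_0(H)$ on this group. The last paragraph of that proof applies to each $q_s(x_i)$. ∎

## 4. Example: a minority class that defeats every weighting and relabelling

By Corollary 1, a polynomial loss in AUC must come from asking one fit to serve several cut-offs. We construct $K+1$ minority clusters which one feature ranks well, but such that no fitted slope serves two of them.

### 4.1. Construction

Fix $K\ge1$ and $\eta\in(0,1/4]$. Put $J=K+1$ and $M=8J^2/\eta^2$. In this section $c$ and $C$ denote positive constants that depend only on $K$ and $\eta$, and may change from line to line. Let

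$$(\kappa_0,d_0)=(-1,\eta),\qquad(\kappa_j,d_j)=(M^j,j)\quad(1\le j\le J).$$

Write $x=(v,y,z)\in\mathbb R^3$, and define the affine functions

$$A_j(x)=\kappa_jy+d_jz,\qquad B_j(x)=\kappa_jv+d_j-\eta\quad(0\le j\le J),\qquad D(x)=-z.$$

Let $\psi$ be their maximum, and call them the *pieces* of $\psi$. The vectors $(-1,\eta)$, $(M,1)$ and $(0,-1)$ positively span the plane, and $\max(B_0,B_1)\ge|v|$. Thus $\psi$ is convex and Lipschitz, with

$$\psi(x)\ge|v|,\qquad\psi(x)\ge c\|x\|.\tag{6}$$

Let $Q\ge3$ be an integer and $L=\log Q$. The majority distribution $F_0$ has the log-concave density $e^{-L\psi}/Z_L$, where $Z_L=\int e^{-L\psi}\,dx$. The minority class consists of $Q^r$ copies of

$$\xi_r=(-\eta M^{-r},\,-\eta M^{-r},\,1),\qquad r=1,\dots,J.$$

Hence $Q^J\le n\le2Q^J$. All these points lie on the line $\mathcal L=\{(t,t,1):t\in\mathbb R\}$. On this line $B_j=A_j-\eta$ and $D=-1$, so

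$$\psi-B_j\ge\eta\quad\text{and}\quad\psi-D\ge\eta\qquad\text{on }\mathcal L.\tag{7}$$

The pieces $B_j$ make $v$ a good score. The gap (7) will hide them from the likelihood.

Since $F_0$ has a positive density, (1) has a maximizer for every $N$ and all weights. Indeed, consider a ray in the parameter space. If some linear predictor increases along it at some $x$, the integral diverges. Otherwise only the intercepts move and some decrease, so the sum tends to $-\infty$. In both cases the concave function (1) tends to $-\infty$.

We compare the clusters with majority cases near the points

$$w_0=(-J/M,\,0,\,0),\qquad w_r=(-J/M,\,-2JM^{-r},\,1+\eta/J)\quad(1\le r\le J).$$

At all of these points, $B_0=J/M\le\eta$, $D\le0$, and $B_j\le0$ for $j\ge1$. At $w_0$ every $A_j$ vanishes. At $w_r$ we have $A_0\le2\eta$, while $A_j\le r-1+\eta$ for $1\le j<r$ and $A_j\le-2J+J+\eta<0$ for $j\ge r$. Therefore

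$$\psi(w_0)\le\eta,\qquad\psi(w_r)\le r-1+2\eta.\tag{8}$$

### 4.2. Lower bound for weighting and relabelling

Lemma 3 bounds the error of the first feature. Lemmas 4 and 5 locate the fitted slopes, uniformly in the weights and in $N$. Lemma 6 shows that each such slope serves at most one cluster.

**Lemma 3.** *The linear score $v$ has $R(v)\le CQ^{-(J-4\eta)}$.*

*Proof.* By (8), $\psi\le2\eta$ on a ball about $w_0$ that does not depend on $Q$. Hence $Z_L\ge cQ^{-2\eta}$. On the set $\{v\ge-\eta M^{-r}\}$ we have $\psi\ge B_r\ge r-2\eta$, so

$$q_v(\xi_r)\le e^{-(L-1)(r-2\eta)}Z_1/Z_L\le CQ^{-r+4\eta}.$$

The cluster at $\xi_r$ holds a fraction at most $Q^{r-J}$ of the minority class. Summing over $r$ proves the lemma. ∎

For arbitrary coefficients $(\alpha,\beta)$, let $\nu_k$ be the probability distribution proportional to $\pi_k\,dF_0$. Let $\mu_k$ be its mean. For a piece $h$, put $\theta_k(h)=\nu_k\{\psi=h\}$. Distinct pieces agree only on null sets, so $\sum_h\theta_k(h)=1$. Define

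$$g_k=\int\nabla\psi\,d\nu_k=\sum_h\theta_k(h)\nabla h.$$

**Lemma 4.** *For arbitrary coefficients and every $k$:*

*(a) each piece $h$ satisfies $\theta_k(h)\,[\psi(\mu_k)-h(\mu_k)]\le3/L$;*

*(b) for some $\Gamma_k\ge L$, the vector $\beta_k/\Gamma_k$ is a convex combination of the vectors $g_j$.*

*Proof.* The density of $\nu_k$ is proportional to $e^{-L\psi-\varphi}$, where $\varphi=-\log\pi_k$ is nonnegative, convex and Lipschitz. By (6) this density decays exponentially. For $X\sim\nu_k$, integration by parts gives the usual Stein identities

$$E[L\nabla\psi(X)+\nabla\varphi(X)]=0,\qquad E\left[(L\nabla\psi(X)+\nabla\varphi(X))^T(X-\mu_k)\right]=3.\tag{9}$$

By convexity and Jensen's inequality,

$$E[\nabla\varphi(X)^T(X-\mu_k)]\ge E\varphi(X)-\varphi(\mu_k)\ge0.$$

Almost everywhere on $\{\psi=h\}$ we have $\nabla\psi(X)^T(X-\mu_k)=\psi(X)-h(\mu_k)$. Since $E\psi(X)\ge\psi(\mu_k)$, the second identity in (9) gives

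$$\sum_h\theta_k(h)\,[\psi(\mu_k)-h(\mu_k)]\le3/L.$$

Every term is nonnegative, which proves (a).

Next, $\nabla\varphi=-\beta_k+\sum_j\pi_j\beta_j$. The first identity in (9) therefore reads

$$\beta_k=Lg_k+\sum_jP_{kj}\beta_j,\qquad P_{kj}=\int\pi_j\,d\nu_k.$$

The matrix $P$ is nonnegative, with row sums less than one. So $(I-P)^{-1}=I+P+P^2+\cdots$ is nonnegative, with row sums at least one. This proves (b). ∎

Let $\mathcal A$ be the convex hull of the gradients $\nabla A_j=(0,\kappa_j,d_j)$. Every $b=(b_v,b_y,b_z)\in\mathcal A$ has $b_v=0$ and $b_z\ge\eta$.

**Lemma 5.** *Suppose that all minority training points lie on $\mathcal L$. At a maximizer of (1), for any $N$ and any weights, each $\beta_k/\Gamma_k$ is within distance $C/L$ of $\mathcal A$.*

*Proof.* Setting the derivatives in $\alpha_k$ and $\beta_k$ to zero gives

$$\sum_i\Big(\omega_{ik}-\pi_k(x_i)\sum_j\omega_{ij}\Big)\begin{pmatrix}1\\x_i\end{pmatrix}=\Big(N\int\pi_k\,dF_0\Big)\begin{pmatrix}1\\\mu_k\end{pmatrix}.$$

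Thus $\mu_k$ is an affine combination of the training points, and so lies on $\mathcal L$. By (7) and Lemma 4(a), each piece other than the $A_j$ has $\theta_k(h)\le3/(\eta L)$. Hence every $g_k$ is within $C/L$ of $\mathcal A$. The set of points within this distance of $\mathcal A$ is convex, so Lemma 4(b) finishes the proof. ∎

**Lemma 6.** *Let $b=(0,b_y,b_z)$ with $b_z>0$. For all but at most one $r\in\{1,\dots,J\}$, there is a point $w\in\{w_0,w_r\}$ with*

$$b^T(w-\xi_r)\ge\frac{\eta b_z}{2J}.$$

*Proof.* Put $\sigma_r=M^{-r}b_y/b_z$. If $\sigma_r\ge2/\eta$, then

$$b^T(w_0-\xi_r)=b_z(\eta\sigma_r-1)\ge b_z.$$

If $\sigma_r\le\eta/(4J^2)$, then

$$b^T(w_r-\xi_r)=b_z\left(\frac\eta J-(2J-\eta)\sigma_r\right)\ge\frac{\eta b_z}{2J}.$$

The endpoints of the remaining open interval $(\eta/(4J^2),\,2/\eta)$ have ratio $M$. It therefore contains $\sigma_r$ for at most one $r$. ∎

We can now prove the main theorem.

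**Theorem 2.** *Fix $K\ge1$ and $a>K/(K+1)$. For every sufficiently small $\delta$, there are a majority distribution with a positive log-concave density on $\mathbb R^3$, and a minority sample with $K+1$ distinct values, such that:*

*(i) the first feature has ranking error at most $\delta$;*

*(ii) for every $N>0$ and all weights on at most $K$ subclasses, every maximizer of (1) has $R(\hat s)\ge\delta^a$.*

*Part (ii) remains true if points in the convex hull of the minority sample are added for training, with $R$ still computed on the original sample.*

*Proof.* Choose $\eta\in(0,1/4]$ so that $(K+3\eta)/(J-4\eta)<a$, and use the construction above. Any added training points lie on $\mathcal L$, so Lemma 5 applies.

Fix a maximizer, with score $s$. At each $\xi_r$, choose a largest term of the sum defining $s$. There are $K+1$ clusters and at most $K$ terms, so some term $k$ is chosen at two clusters. Take $b\in\mathcal A$ within $C/L$ of $\beta_k/\Gamma_k$. By Lemma 6 and (8), one of these two clusters, say $\xi_r$, has a point $w\in\{w_0,w_r\}$ with

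$$b^T(w-\xi_r)\ge\frac{\eta^2}{2J},\qquad\psi(w)\le r-1+2\eta.$$

The set $\mathcal A$ is bounded and $\psi$ is Lipschitz. So there is a ball $\mathcal B$ about $w$, of radius depending only on $K$ and $\eta$, on which

$$b^T(x-\xi_r)\ge\frac{\eta^2}{4J},\qquad\psi(x)\le r-1+3\eta.$$

Once $L$ exceeds a constant depending only on $K$ and $\eta$, every $x\in\mathcal B$ satisfies

$$\beta_k^T(x-\xi_r)\ge\Gamma_k\left(\frac{\eta^2}{4J}-\frac CL\right)\ge\frac{L\eta^2}{8J}>\log K.$$

Consequently,

$$s(x)\ge e^{\alpha_k+\beta_k^Tx}>Ke^{\alpha_k+\beta_k^T\xi_r}\ge s(\xi_r)\qquad(x\in\mathcal B).$$

Since $Z_L\le Z_1$, we get $q_s(\xi_r)\ge F_0(\mathcal B)\ge cQ^{-(r-1+3\eta)}$. The cluster at $\xi_r$ holds a fraction at least $Q^{r-J}/2$ of the minority class, so

$$R(s)\ge cQ^{-(K+3\eta)}.\tag{10}$$

Given a small $\delta$, let $Q$ be the least integer for which the bound in Lemma 3 is at most $\delta$. Then (i) holds, and $Q$ is of order $\delta^{-1/(J-4\eta)}$. By (10),

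$$R(s)\ge c\,\delta^{(K+3\eta)/(J-4\eta)},$$

which is at least $\delta^a$ when $\delta$ is small. ∎

The last clause of the theorem covers SMOTE [4], which interpolates between minority observations. By Lemma 1 and upper semicontinuity, the bound also holds for the infinitely imbalanced limit.

### 4.3. Changes in the proof for ridge and lasso penalties

For $K=1$, consider the objectives $l-\lambda\|\beta\|_2^2$ and $l-\lambda\|\beta\|_1$, with an unpenalized intercept. The constant factors used in [10] can be absorbed into $\lambda$. We allow $\lambda\ge0$ to depend on $N$, the weights and the data.

**Theorem 3.** *Let $K=1$ and $a>1/2$. For every sufficiently small $\delta$, the example in Theorem 2 can be chosen so that its conclusions also hold for the ridge and lasso fits, for every $\lambda\ge0$.*

*Proof.* Here $J=2$, and we drop the subscript $k$. We first show that all directions with a small first coordinate rank poorly, and then that the penalized fit has such a direction.

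*Step 1.* Let $b$ be a unit vector with $b_v=0$. There are $r\in\{1,2\}$ and $w\in\{w_0,w_1,w_2,\xi_1\}$ such that

$$b^T(w-\xi_r)>0,\qquad\psi(w)\le r-1+2\eta.$$

If $b_z>0$, this follows from Lemma 6 and (8). If $b_z\le0\le b_y$, take $r=2$ and $w=w_0$. If $b_y<0$, take $r=2$ and $w=\xi_1$, noting that $\psi(\xi_1)\le1$.

By compactness, there is $\gamma\in(0,1)$, depending only on $\eta$, such that every unit vector with $|b_v|\le\gamma$ has such a pair with $b^T(w-\xi_r)\ge c$. The score $b^Tx$ then ranks a ball of fixed radius about $w$ above $\xi_r$. As in the proof of Theorem 2, (10) follows for every nonzero slope with

$$|\beta_v|\le\gamma\|\beta\|.\tag{11}$$

A zero slope gives a constant score, for which (10) is immediate. It remains to establish (11).

*Step 2.* Record the first feature as $\epsilon v$, where $\epsilon=\gamma/2$. This preserves log-concavity and the ranking error of that feature. In the original coordinates, the penalty becomes

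$$\lambda\left(\beta_v^2/\epsilon^2+\beta_y^2+\beta_z^2\right)\qquad\text{or}\qquad\lambda\left(|\beta_v|/\epsilon+|\beta_y|+|\beta_z|\right).$$

The optimality conditions give

$$\mu=(t,t,1)-\Delta.$$

Here $(t,t,1)$ is the mean of the training points with weights $\omega_i(1-\pi(x_i))$, so $|t|\le\eta/M$. The vector $\Delta$ is a subgradient of the penalty divided by $N\int\pi\,dF_0$.

Suppose that (11) fails. For either penalty, the choice of $\epsilon$ gives

$$\Delta_v\beta_v\ge0,\qquad|\Delta_y|\le|\Delta_v|/2,\qquad|\Delta_z|\le|\Delta_v|/2.$$

If $\kappa_j$ has the same sign as $\beta_v$, then, since $d_j\le|\kappa_j|$,

$$\psi(\mu)-B_j(\mu)\ge A_j(\mu)-B_j(\mu)=\eta+\kappa_j(\Delta_v-\Delta_y)-d_j\Delta_z\ge\eta.$$

By (6), also

$$\psi(\mu)-D(\mu)\ge|\Delta_v|-|t|+1-|\Delta_z|\ge\eta.$$

Lemma 4(a), which holds for arbitrary coefficients, gives $\theta(h)\le3/(\eta L)$ for each of these pieces.

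By Lemma 4(b), $\beta=\Gamma g$. So $g_v=\sum_j\theta(B_j)\kappa_j$ has the sign of $\beta_v$. Since every $|\kappa_j|\ge1$, the pieces $B_j$ of the opposite sign must also have total probability at most $C/L$. Therefore $g$ is within $C/L$ of $\mathcal A$, and

$$|g_v|\le C/L,\qquad\|g\|\ge\eta-C/L.$$

For $L$ above a constant depending only on $\eta$, this contradicts $|g_v|>\gamma\|g\|$. Hence (11) and (10) hold. We choose $\eta$ and $Q$ as in the proof of Theorem 2. ∎

## 5. Conclusion

For log-concave majority classes whose support contains the minority sample in its interior, Theorems 1 and 2 give the worst-case exponent of minority weighting and relabelling. With at most $K$ subclasses, a linear ranking error $\delta$ becomes $\delta^{K/(K+1)+o(1)}$. Weighting alone gives the exponent $1/2$, and ridge or lasso penalties do not raise it. Two subclasses, the number used in [10], raise it to $2/3$ when combined with suitable weights. Each further subclass raises it again, but no fixed number reaches one.

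We have not determined the factor hidden in the $o(1)$. Theorem 3 treats only $K=1$, with the penalty applied to the features in their recorded units. Our results also represent the majority class by its distribution, and do not cover weights on that class that depend on the features. Such weights are a natural next remedy to study, since the example rests on the fact that weighting or relabelling the minority class cannot move the means $\mu_k$ off its affine hull.

## REFERENCES

[1] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, Chichester, 1978.

[2] S. Ben-David, D. Loker, N. Srebro and K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, in *Proceedings of the 29th International Conference on Machine Learning*, 2012.

[3] S. Brazitikos and G. Chasapis, Sharp estimates for the Cramér transform of log-concave measures and geometric applications, arXiv:2405.07253.

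[4] N. V. Chawla, K. W. Bowyer, L. O. Hall and W. P. Kegelmeyer, SMOTE: Synthetic minority over-sampling technique, *Journal of Artificial Intelligence Research*, **16** (2002), 321–357.

[5] S. Frei, Y. Cao and Q. Gu, Agnostic learning of halfspaces with gradient descent via soft margins, in *Proceedings of the 38th International Conference on Machine Learning*, 2021.

[6] A. Giannopoulos and M. Pafis, Wet-part doubling for log-concave probability measures, arXiv:2611.29020.

[7] P. Glasserman and M. Li, Linear classifiers under infinite imbalance, arXiv:2106.05797.

[8] Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp, Agnostic learnability of halfspaces via logistic loss, arXiv:2201.13419.

[9] Y. Li, N. Adams and T. Bellotti, A relabeling approach to handling the class imbalance problem for logistic regression, *Journal of Computational and Graphical Statistics*, **31** (2022), 241–253.

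[10] Y. Li, T. Bellotti and N. Adams, Issues using logistic regression with class imbalance, with a case study from credit risk modelling, *Foundations of Data Science*, **1** (2019), 389–417.

[11] Z. Ma, P. Lyu and A. R. Zhang, When does synthetic data augmentation improve score-based imbalanced classification?, arXiv:2606.26053.

[12] A. B. Owen, Infinitely imbalanced logistic regression, *Journal of Machine Learning Research*, **8** (2007), 761–773.

[13] M. Pafis, Cramér transform, half-space depth and threshold phenomena for convex bodies, arXiv:2608.29972.

[14] A. Prékopa, On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum (Szeged)*, **34** (1973), 335–343.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
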